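# Gaussian sample sketching creates spurious heritability and inflates association tests in linear mixed models

Claude

*Autonomous unpublished manuscript*

**MaSk-LMM fits a linear mixed model after compressing $n$ individuals to $s_1$ Gaussian combinations and the markers to $s_2$ Gaussian combinations. We ask whether its $P$-values and heritability estimate keep their usual meaning. They do not, and we determine the errors when both sketch dimensions are at least proportional to $n$ and the fitted variance ratio lies in a fixed compact range. Let $d$ be the degrees of freedom of the fit. For every phenotype, and every relationship matrix whose trace and effective rank are of order $n$, the inflation factor is asymptotically $1+(s_1-d)/(n-d)$ at independent null markers. As a weighted average over the markers in the relationship matrix, it is $s_2/(s_2-d)$. For Gaussian polygenic traits and a convergent relationship spectrum, we characterize the limits of the heritability estimate and prove a sharp lower bound, which is positive even for pure noise. In that setting, the eigenvalues of the sketched relationship matrix give a calibrated test for independent markers and, if the spectrum is nondegenerate, a $\sqrt n$-consistent heritability estimator.**

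Linear mixed models (LMMs) are used in association studies because they keep test statistics calibrated in structured samples (Yang et al. 2014). Burch et al. (2024) reduced their cost with MaSk-LMM, which multiplies the genotype matrix by a sample sketch $S_1$ and a marker sketch $S_2$ before building the genetic relationship matrix (GRM). They proved a guarantee for binary hypothesis tests under marker sketching and left the sample sketch unanalyzed.

Their algorithm sketches the phenotype and the GRM, but keeps the identity as the covariance of the environmental noise. The sketched noise actually has covariance proportional to $S_1S_1^\top$. This is a multiple of the identity on average, but its fluctuations are shared by the sketched GRM, so the likelihood can mistake them for genetic signal. What does the fitted model then estimate, and what happens to its tests?

Earlier work does not answer this question.

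- Inference after sketching has been studied for least squares (Ahfock et al. 2021; Lee and Ng 2022).
- For ridge regression at a given penalty there are risk formulas, resolvent equivalents, and bias corrections (Liu and Dobriban 2020; Defilippis et al. 2024; LeJeune et al. 2024; Liu and Schäfer 2026).
- Work on misspecified LMMs gives conditions under which heritability estimates remain consistent (Dicker and Erdogdu 2016; Jiang et al. 2016; Hu and Li 2022; Wang and Lin 2026).
- Square orthogonal transformations of the samples leave the likelihood unchanged (Mott et al. 2020).

The closest result is that of Patil and LeJeune (2024), who showed that generalized cross-validation is inconsistent when observations are sketched. To our knowledge, likelihood-based variance components and association tests under a two-sided sketch have not been analyzed. We do so here. We need no bound on the largest GRM eigenvalues, which grow with $n$ under population structure.

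## Results

### Setting

Let $Z\in\mathbb R^{n\times m}$ be the normalized genotype matrix, $G=ZZ^\top/m$ the GRM, and $y$ the phenotype. The sketches $S_1\in\mathbb R^{s_1\times n}$ and $S_2\in\mathbb R^{m\times s_2}$ have independent $\mathcal N(0,1/n)$ and $\mathcal N(0,1/s_2)$ entries (see Methods for scaling and covariates). The value $s_2=\infty$ means that markers are not sketched. For $\tau>0$, put

$$K=\tfrac1m S_1ZS_2S_2^\top Z^\top S_1^\top,\qquad Q=(K+\tau I)^{-1},\qquad P=S_1^\top QS_1,\qquad d=\operatorname{tr}(KQ).$$

MaSk-LMM fits the covariance $\sigma^2(K+\tau I)$ to $S_1y$. Its profile log-likelihood, variance estimate, and test statistic for a marker $z$ are

$$\ell(\tau)=-\frac{s_1}2\log(y^\top Py)+\frac12\log\det Q,\qquad \hat\sigma^2=\frac{y^\top Py}{s_1},\qquad \chi^2(z)=\frac{(z^\top Py)^2}{\hat\sigma^2\,z^\top Pz}.$$

Newton's method returns a stationary point $\hat\tau$ of $\ell$, and the fitted heritability is $\hat h=1/(1+\hat\tau)$. We write $h$ for heritability instead of the customary $h^2$.

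We measure calibration by two inflation factors:

$$\lambda_{\rm out}=\frac{\|Py\|^2}{\hat\sigma^2\operatorname{tr}P},\qquad \lambda_{\rm in}=\frac{y^\top PGPy}{\hat\sigma^2\operatorname{tr}(GP)}.$$

The first is the expected numerator of $\chi^2(z)$ over its expected denominator, for an independent marker with $\mathbb Ezz^\top=I$. The second is the mean of $\chi^2(z_j)$ over the columns of $Z$, with weights $z_j^\top Pz_j$. Without sketching, both equal one at every stationary point.

### Two inflation laws

**Condition 1.** For a constant $L$,

$$\operatorname{tr}G\le Ln,\qquad \operatorname{tr}\,G(G+I)^{-1}\ge n/L,\qquad n/L\le s_1\le n,\qquad s_2\ge n/L.$$

**Theorem 1.** *Assume Condition 1 and fix a compact interval $J\subset(0,\infty)$. Let $y\neq0$ be any vector independent of the sketches. Simultaneously at all stationary points of $\ell$ in $J$,*

$$\lambda_{\rm out}=\lambda_1+O_P(n^{-1/2}),\qquad\lambda_{\rm in}=\lambda_2+O_P(n^{-1/2}),$$

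*where*

$$\lambda_1=1+\frac{s_1-d}{n-d},\qquad\lambda_2=\frac{s_2}{s_2-d}.\tag{1}$$

*The error bounds depend only on $L$ and $J$.*

No trait model is assumed. Linkage disequilibrium, relatedness, and genetic architecture affect the two factors only through the observable number $d$. Without a marker sketch, $\lambda_{\rm in}=1$ exactly, so this diagnostic cannot reveal the inflation at other markers.

### Spurious heritability

**Condition 2.** As $n\to\infty$:

- $\operatorname{tr}G=O(n)$, and the eigenvalue distribution of $G$ converges weakly to a law $\nu$ with mean $1$ and variance $v<\infty$.
- $s_1/n\to\alpha\in(0,1)$ and $n/s_2\to\gamma\in[0,\infty)$, with $v+\gamma>0$.
- $y\sim\mathcal N(0,\,hG+(1-h)I)$ is independent of the sketches, with $h\in[0,1)$ fixed.

This implies Condition 1 for large $n$ and allows $o(n)$ diverging eigenvalues. For $g\sim\nu$ and $\kappa>0$, let

$$x=\frac g{g+\kappa},\qquad\delta=\mathbb Ex,\qquad q=\mathbb Ex^2,\qquad w=\delta-q,\qquad b=1-\gamma\delta.$$

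On the range where $\delta<\alpha$ and $b>0$, the equation

$$\tau=\kappa\,b\,(\alpha-\delta)\tag{2}$$

is an increasing bijection between $\kappa$ and $\tau\in(0,\infty)$. Let $\mathcal R$ be the set of solutions $\tau$ of

$$\tau=\Psi:=\kappa\,\frac{(1-h)\,b\operatorname{Var}x+\gamma\delta w\,[(1-h)(1-\delta)+h\kappa\delta]}{(1-h)w+h\kappa q}.\tag{3}$$

**Theorem 2.** *Under Condition 2, $\mathcal R$ is a nonempty compact subset of $(0,\infty)$. Fix a compact interval $J\subset(0,\infty)$ containing $\mathcal R$ in its interior. With probability tending to one, $\ell$ attains its maximum over $[\min J,\infty)$ at a stationary point in $J$. Uniformly over the stationary points $\hat\tau\in J$:*

*(a) The distance from $\hat\tau$ to $\mathcal R$ tends to zero in probability.*

*(b) The fitted heritability satisfies*

$$\hat h\ \ge\ \Big(\frac{1+v}{1+hv}+\gamma\Big)^{-1}-o_P(1).$$

*For $\gamma=0$, the bound is $h+(1-h)/(1+v)$. It is then attained, for every $\alpha$ and $h$, when $\nu$ is supported on $\{0,1+v\}$.*

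*(c) For some $c>0$, $\lambda_{\rm out}\ge1+c$ with probability tending to one.*

*(d) If $h=0$, then up to $o_P(1)$ terms,*

$$1+\frac{\alpha\gamma}{(1+\alpha)(1+v+\gamma)}\ \le\ \lambda_{\rm in}\ \le\ \lambda_{\rm out}\ \le\ 1+\alpha.$$

A pure-noise trait thus receives heritability at least $1/(1+v+\gamma)$. This bound does not involve $\alpha$, so a larger sample sketch does not remove the bias.

Part (d) shows how the two sketches interact. The sample sketch creates apparent heritability, which makes $d$ of order $n$. The marker sketch then turns this into inflation at the genotyped markers.

The extremal case in (b) explains the bias. There, $G$ is a multiple of a projection of rank $n/(1+v)$. Given $(Z,y)$, the sketched rows form a Gaussian regression sample (Ahfock et al. 2021), whose explained variance the likelihood estimates consistently (Dicker and Erdogdu 2016). That explained variance is the overfitted in-sample $R^2$ of $y$ on $Z$, which tends to $h+(1-h)/(1+v)$.

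### Corrections and their cost

The following quantities depend only on $\hat\tau$, the dimensions, and the eigenvalues of $K$:

$$\rho=\frac{s_1\,\tau\operatorname{tr}(KQ^2)}{d\,(s_1-d)},\qquad A=\Big(1-\frac dn\Big)(1-\lambda_1\rho),\qquad B=\tau\lambda_2(1-\lambda_2\rho).\tag{4}$$

**Theorem 3.** *Assume Condition 2, take $J$ as in Theorem 2, and let $\hat\tau\in J$ be a stationary point computed from $K$ and the sketched phenotype. Let $z$ be independent of $(y,S_1,S_2)$, with i.i.d. entries from a fixed bounded law of mean $0$ and variance $1$.*

*(a) $\chi^2(z)/\lambda_1$ converges in law to $\chi^2_1$. The uncorrected test asymptotically exceeds every fixed nominal level in $(0,1)$.*

*(b) If $v>0$, then $A/(A+B)=h+O_P(n^{-1/2})$.*

*(c) Suppose that $h=0$, that $\mathcal R$ is a single point, and that the phenotype is $y+\zeta z/\sqrt n$ with $\zeta$ fixed. Then $\lambda_1$ converges in probability to some $\lambda_*>1$, and $\chi^2(z)/\lambda_1$ is asymptotically noncentral $\chi^2_1$ with noncentrality $\alpha\zeta^2/\lambda_*$.*

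Ordinary regression on $s_1$ unsketched individuals has noncentrality $\alpha\zeta^2$. In the setting of (c), the recalibrated test is therefore strictly less powerful, for $\zeta\ne0$, than discarding $n-s_1$ individuals.

### Other sample sketches

At the fit determined by the expected log-likelihood, inflation follows from an exact identity. It holds for any sample sketch, including sparse ones.

**Proposition 4.** *Fix any $S_1$ of full row rank, use no marker sketch, and let $y\sim\mathcal N(0,hG+(1-h)I)$ with $0\le h<1$. Let $\Sigma=\operatorname{Cov}(S_1y)$, and let $V=a_1K+a_2I\succ0$ be a stationary point of the expected log-likelihood in $(a_1,a_2)$. For an independent $z$ with $\mathbb Ezz^\top=I$,*

$$\frac{\mathbb E\,(z^\top S_1^\top V^{-1}S_1y)^2}{\mathbb E\,z^\top S_1^\top V^{-1}S_1z}=1+\frac{\|V^{-1/2}\Sigma V^{-1/2}-I\|_F^2}{(1-h)\operatorname{tr}(V^{-1}S_1S_1^\top)}.$$

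*The ratio exceeds one unless $S_1S_1^\top$ is a linear combination of $I$ and $K$.*

### Size of the effect

Table 1 evaluates our limits at the dimensions of the simulations of Burch et al. (2024), for unlinked markers and a trait with no genetic component. The entries come from the formulas and are not simulation results.

**Table 1.** Limits for $h=0$, $m=265{,}642$, and $s_2=m/2$

| $n$ | $s_1$ | $\hat h$ | $\lambda_{\rm in}$ | $\lambda_{\rm out}$ | False-positive multiplier$^a$ |
|---|---|---|---|---|---|
| 10,000 | 1,000 | 0.91 | 1.007 | 1.010 | 1.2 |
| 100,000 | 10,000 | 0.50 | 1.037 | 1.055 | 2.2 |
| 500,000 | 25,000 | 0.15 | 1.029 | 1.043 | 1.9 |

$^a$Rejection probability under the limit law $\lambda_{\rm out}\chi_1^2$, divided by the nominal level $5\times10^{-8}$.

## Discussion

Gaussian sample sketching changes the quantity that the LMM estimates. In Table 1, the error in heritability is large and the inflation is a few percent. Inflation of this size is compatible with the few spurious associations that Burch et al. (2024) observed.

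There are two remedies. If only the sketched data are kept, Theorem 3 corrects the output. If $S_1$ is available, its rows can be orthonormalized in $O(ns_1^2)$ time. Then $\|Py\|=\|QS_1y\|$ and $\operatorname{tr}P=\operatorname{tr}Q$, so the score equation gives $\lambda_{\rm out}=1$ exactly, for any phenotype and any marker sketch.

Our results have limitations. They concern the published algorithm, and we have not examined its software. They do not cover $s_1=o(n)$ or fits with $\hat\tau\to0$. For markers inside the GRM, we determine a weighted mean and not the law of each statistic. That law, and the law for markers in partial linkage disequilibrium with the GRM, are natural next questions.

## Methods

### Scaling and covariates

Burch et al. (2024) give the entries of $S_1$ variance $1/s_1$. This multiplies $K$ and $\hat\tau$ by $n/s_1$ and leaves $d$ and all test statistics unchanged. Our scale has $\mathbb ES_1S_1^\top=I$, and $\mathbb EK=I$ when $\operatorname{tr}G=n$. It is thus the scale on which $1/(1+\tau)$ is the genetic share of the variance.

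Their algorithm also uses principal components of $S_1Z$ as covariates when estimating the variance components. Under Condition 2, restricted maximum likelihood (REML) with $o(n)$ such covariates gives the same limits for stationary points (Supplemental Section 4).

### Corrected analysis

**Algorithm 1: Correcting a MaSk-LMM fit**

1. **Input:** $n,s_1,s_2,\hat\tau$, the eigenvalues $k_i$ of $K$, and the test statistics.
2. Compute $d=\sum_ik_i/(k_i+\hat\tau)$ and $\operatorname{tr}(KQ^2)=\sum_ik_i/(k_i+\hat\tau)^2$.
3. Compute $\lambda_1,\lambda_2,A,B$ from Eqs. 1 and 4.
4. **Output:** the heritability estimate $A/(A+B)$, and $\chi^2(z)/\lambda_1$ for markers independent of the GRM.

### Computation of Table 1

For unlinked markers in unrelated individuals, $\nu$ is the Marchenko–Pastur law with $v=n/m$, for which $\kappa=(1-\delta)(1-v\delta)/\delta$. Using $w=-\kappa\,\partial_\kappa\delta$ and $\operatorname{Var}x=\delta(1-\delta)-w$, Eq. 3 with $h=0$ becomes

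$$\frac{\alpha-\delta}{1-\delta}=\frac{v\delta}{1-v\delta}+\frac{\gamma\delta}{1-\gamma\delta}.$$

The left side decreases in $\delta$ and the right side increases, so $\mathcal R$ is a single point.

## Supplemental Material

Write $S=S_1$, $T=S_2$, $s=s_1$, $F=Z/\sqrt m$, and $\tilde G=FTT^\top F^\top$, so that $K=S\tilde GS^\top$. Put

$$N=I-\tilde GP,\qquad\mu=\operatorname{tr}Q/n,\qquad b=1-d/s_2\in(0,1].$$

Note that $\operatorname{tr}(\tilde GP)=d$ and $\tau\operatorname{tr}Q=s-d$. Without a marker sketch, $\tilde G=G$, $b=1$, and the steps involving $T$ are omitted. Primes and superscripts $(j)$ denote derivatives in $\tau$. In Sections 1 and 2 we assume Condition 1 and $\tau\in J$, and the constants $c,C>0$ do not depend on $n,m,Z,y$.

We use the standard combination of Gaussian integration by parts and the Gaussian Poincaré inequality (Pastur and Shcherbina 2011). Since $\|Q\|\le1/\tau$, all functions to which we apply them are smooth with polynomial growth.

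### 1 Concentration without a spectral bound

We begin with a one-sided covariance bound of a standard type.

**Lemma 5.** *Let $\Sigma\succeq0$ be $p\times p$ and let $\Gamma$ be a $p\times k$ standard Gaussian matrix. With probability at least $1-2e^{-k/32}$,*

$$\Sigma\preceq\frac8k\,\Sigma^{1/2}\Gamma\Gamma^\top\Sigma^{1/2}+\frac{664\operatorname{tr}\Sigma}k\,I.$$

*Proof.* Take $\Sigma$ diagonal with decreasing entries. Split it as $\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the first $j=\min(p,\lfloor k/16\rfloor)$ entries. Then $\|\Sigma_2\|\le16\operatorname{tr}\Sigma/k$.

We use two standard Gaussian bounds (Davidson and Szarek 2001), each of which fails with probability at most $e^{-t^2/2}$:

- The first $j$ rows of $\Gamma$ have least singular value at least $\sqrt k-\sqrt j-t$.
- $\|\Gamma^\top\Sigma_2^{1/2}\|\le\sqrt{\operatorname{tr}\Sigma_2}+(\sqrt k+t)\|\Sigma_2\|^{1/2}$.

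Take $t=\sqrt k/4$ in the first and $t=\sqrt k$ in the second. Then, for all unit vectors $a$,

$$\|\Gamma^\top\Sigma^{1/2}a\|\ge\tfrac12\sqrt k\,\|\Sigma_1^{1/2}a\|-9\sqrt{\operatorname{tr}\Sigma}.$$

Hence $a^\top\Sigma_1a\le(8\|\Gamma^\top\Sigma^{1/2}a\|^2+648\operatorname{tr}\Sigma)/k$. Add the bound on $\Sigma_2$. ∎

Let $\Lambda$ be the least number that is at least $\max(1,\|S\|^2,\operatorname{tr}\tilde G/n)$ and satisfies

$$G\preceq\Lambda(\tilde G+I),\qquad\tilde G\preceq\Lambda\,(\tilde G^{1/2}S^\top S\tilde G^{1/2}+I).\tag{S1}$$

Every moment of $\Lambda$ is bounded. This is standard for $\|S\|$ and $\operatorname{tr}\tilde G/n$. For (S1), apply Lemma 5 to $G$, and then to $\tilde G$ conditionally on $T$. The factor $C(1+\operatorname{tr}\tilde G/n)$ suffices outside an event of probability $Ce^{-cn}$, and $\operatorname{tr}G+\operatorname{tr}\tilde G$ always suffices.

We write $U\lesssim U'$ for $|U|\le C\Lambda^CU'$.

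**Lemma 6.** *With $D=I+G+\tilde G$, the norms of $Q^{1/2}SD^{1/2}$, $\tilde GS^\top Q$, and $ND^{1/2}$ are all $\lesssim1$.*

*Proof.* By (S1), $D\preceq2\Lambda(I+\tilde G)$. Thus $SDS^\top\preceq2\Lambda(\Lambda I+K)$, which gives the first bound. By the Woodbury identity,

$$N\tilde G=\tilde G^{1/2}\big(I+\tilde G^{1/2}S^\top S\tilde G^{1/2}/\tau\big)^{-1}\tilde G^{1/2},$$

and this has norm $\lesssim1$ by (S1). Since $N\tilde GS^\top=\tau\tilde GS^\top Q$, the second bound follows, and with it $\|N\|\lesssim1$. Therefore $\|N(I+\tilde G)N^\top\|\lesssim1$, which gives the third. ∎

Let $\Pi=(I+G)^{1/2}P(I+G)^{1/2}$. Call a statistic *regular* if it is a polynomial, of bounded degree and with bounded coefficients, in $\tau^{\pm1}$ and finitely many quantities

$$n^{-1}\operatorname{tr}Q^j,\qquad n^{-1}\operatorname{tr}(\Theta\Pi^{(j)}),\qquad a^\top\Pi^{(j)}a,\qquad a^\top\Pi^{(i)}\Theta\Pi^{(j)}a.$$

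Here $i,j$ are fixed, and $\Theta$ and $a$ are deterministic with norm at most one. Derivatives in $\tau$ of regular statistics are regular.

**Lemma 7.** *Every regular $f$ satisfies $\mathbb E\sup_J|f-\mathbb Ef|^2\le C/n$.*

*Proof.* The derivatives of $P$ and $Q$ in a direction $(\dot S,\dot T)$ are

$$\dot P=S^\top Q\dot SN-PF\dot T(FT)^\top P+\text{transpose},$$

$$\dot Q=-Q\dot S\tilde GS^\top Q-QSF\dot T(FT)^\top S^\top Q+\text{transpose}.$$

The matrices $I+G$, $FF^\top$, and $FT(FT)^\top$ are all $\preceq D$. Lemma 6 therefore gives $\|\Pi\|\lesssim1$ and

$$\|\dot\Pi\|_F+\|\dot Q\|_F\lesssim\|\dot S\|_F+\|\dot T\|_F.$$

Differentiation in $\tau$ only inserts further factors $Q$ beside existing ones; for example, $N'=(\tilde GS^\top Q)(QS)$. So the same bounds hold for each fixed derivative, and $\|\nabla_{S,T}f\|\lesssim1$.

The entries of $S$ and $T$ have variance at most $C/n$, so the Poincaré inequality gives $\operatorname{Var}f+\operatorname{Var}f'\le C/n$. Now apply

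$$\sup_J\varphi^2\le C\int_J(\varphi^2+\varphi'^2)\tag{S2}$$

to $\varphi=f-\mathbb Ef$, enlarging $J$ if it is a single point. ∎

### 2 Proof of Theorem 1

Condition on $y$ and rescale it so that $y=\sqrt n\,(I+G)^{1/2}a$ with $\|a\|=1$. This changes neither the stationary points nor the inflation factors. Put $r=QSy$, so that $\|r\|^2=-y^\top P'y$ and $r^\top Kr=y^\top Py-\tau\|r\|^2$.

**Lemma 8.** *Uniformly on $J$, with errors $O_P(\sqrt n)$,*

$$\operatorname{tr}P\approx(1-d/n)\operatorname{tr}Q,\qquad d\approx b\operatorname{tr}(GP),\tag{S3}$$

$$\|Py\|^2\approx\frac{n+s-2d}n\|r\|^2,\qquad b\,y^\top PGPy\approx\Big(1+\frac{\operatorname{tr}(GP)}{s_2}\Big)r^\top Kr.\tag{S4}$$

*The relations (S3) may be differentiated in $\tau$ with the same error.*

The first relation in (S4) is a noiseless ridge version of the identity behind the noise-level estimator of Bellec (2023). The second is of the kind that underlies generalized cross-validation. We prove the uniform two-sketch forms that we need.

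*Proof.* In each relation, the difference of the two sides divided by $n$ is regular. By Lemma 7, it suffices to show that each difference has expectation $O(1)$.

*Traces.* The derivative of $QS$ in the direction $\dot S$ is $Q\dot SN-QS\tilde G\dot S^\top QS$. Integrating by parts in the first factor of $P=S^\top(QS)$ gives

$$\mathbb EP=\mathbb E[\mu N]-n^{-1}\mathbb E[\tilde GS^\top Q^2S].\tag{S5}$$

Integrating by parts in the first $T$ of $\tilde GP=FT(T^\top F^\top P)$ gives

$$\mathbb E[\tilde GP]=\mathbb E[bGP]-s_2^{-1}\mathbb E[GP\tilde GP].\tag{S6}$$

By Lemma 6, the traces of the last terms, and their $\tau$-derivatives, are $O(1)$. Taking traces proves (S3) and its differentiated form.

*First quadratic form.* Let $\xi=Py=S^\top r$ and $\varepsilon=Ny$. Then $S\varepsilon=\tau r$, so $\varepsilon^\top\xi=\tau\|r\|^2$. We have

$$\frac{\partial r_i}{\partial S_{ij}}=Q_{ii}\varepsilon_j-(QS\tilde G)_{ij}r_i,\qquad\frac{\partial\xi_j}{\partial S_{ij}}=(QS)_{ij}\varepsilon_j+N_{jj}r_i.$$

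Integrating by parts in $\|\xi\|^2=\sum_{i,j}S_{ij}r_i\xi_j$ yields

$$n\,\mathbb E\|\xi\|^2=\mathbb E\big[(s-d)\|r\|^2+(n-d)\|r\|^2+r^\top(\tau Q-QK)r\big].$$

The last term is at most $\|r\|^2\lesssim n$ in absolute value.

*Second quadratic form.* Let $u=F^\top\xi$ and $M=F^\top PF$. Let $t_k$ be the columns of $T$ and $e_j$ the standard basis vectors. Then $\|u\|^2=y^\top PGPy$, $\|T^\top u\|^2=r^\top Kr$, $\operatorname{tr}M=\operatorname{tr}(GP)$, and

$$\partial u/\partial T_{jk}=-M(e_j\,t_k^\top u+t_ku_j).$$

Integrating by parts in $\|T^\top u\|^2=\sum_{j,k}T_{jk}u_j\,t_k^\top u$ yields

$$s_2\,\mathbb E\|T^\top u\|^2=\mathbb E\big[(s_2-d)\|u\|^2-\operatorname{tr}M\,\|T^\top u\|^2-2y^\top PGP\tilde GPy\big].$$

The last term is $\lesssim n$ by Lemma 6, and $s_2\ge n/L$. ∎

**Lemma 9.** *The means $\bar\mu=\mathbb E\mu$ and $\bar b=\mathbb Eb$ lie in $[c,C]$, and in operator norm*

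$$\mathbb E\Pi=\bar\mu\,(I+G)(I+\bar\mu\bar bG)^{-1}+O(n^{-1/2}).$$

*Proof.* The upper bounds are immediate. Jensen's inequality gives $\mu\ge(s/n)/(\tau+\operatorname{tr}K/s)\ge c\Lambda^{-2}$, so $\bar\mu\ge c$. The trace of (S6) gives $\mathbb Ed\le\mathbb E[b\operatorname{tr}(GP)]$. By Cauchy–Schwarz and $b^2\le b$,

$$1\le\mathbb E\big[b\,(1+\operatorname{tr}(GP)/s_2)\big]\le C\bar b^{1/2}.$$

Now measure a matrix $Y$ by $\|(I+G)^{-1/2}Y(I+G)^{1/2}\|$. By Lemma 6, the matrices $N$, $GP$, $\tilde GS^\top Q^2S$, and $GP\tilde GP$ are $\lesssim1$ in this norm. By Lemma 7 and Cauchy–Schwarz, replacing $\mu$ and $b$ by their means in (S5) and (S6) costs $O(n^{-1/2})$. Thus $(I+\bar\mu\bar bG)\,\mathbb EP=\bar\mu I+O(n^{-1/2})$ in this norm. In operator norm, this reads

$$(I+\bar\mu\bar bG)(I+G)^{-1}\,\mathbb E\Pi=\bar\mu I+O(n^{-1/2}).$$

The factor multiplying $\mathbb E\Pi$ has a bounded inverse. ∎

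*Proof of Theorem 1.* Lemma 9 gives $\mathbb E\Pi\succeq cI$ for large $n$. Combine this with Lemmas 7 and 8 and Condition 1. With probability tending to one, throughout $J$,

$$\hat\sigma^2,\ b\ \ge c\qquad\text{and}\qquad\operatorname{tr}(GP),\ d,\ s-d,\ \operatorname{tr}P\ \ge cn.\tag{S7}$$

Stationarity means $\|r\|^2=\hat\sigma^2\operatorname{tr}Q$. It follows that $r^\top Kr=\hat\sigma^2(s-\tau\operatorname{tr}Q)=\hat\sigma^2d$.

The first relations of (S3) and (S4) now give

$$\lambda_{\rm out}=\frac{n+s-2d}{n-d}+O_P(n^{-1/2}).$$

The second relations give $\operatorname{tr}(GP)\approx d/b$ and, since $1+d/(bs_2)=1/b$, also $y^\top PGPy\approx\hat\sigma^2d/b^2$. Hence $\lambda_{\rm in}=1/b+O_P(n^{-1/2})$. ∎

### 3 Proof of Theorem 2

Steps 1 and 2 hold on any compact interval $J\subset(0,\infty)$.

**Step 1: the score.** In this step only, $\alpha=s/n$, $\gamma=n/s_2$, and $\delta=d/n$ denote finite-sample values.

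We have $\operatorname{Cov}y\preceq I+G$. Given the sketches, $y^\top P^{(j)}y$ therefore has variance at most $2\|\Pi^{(j)}\|_F^2\lesssim n$. By (S2), (S3), and (S7),

$$f:=\frac{y^\top Py}n=\frac{h\delta}b+\frac{(1-h)(\alpha-\delta)(1-\delta)}\tau+O_P(n^{-1/2})\tag{S8}$$

uniformly on $J$, and the expansion may be differentiated.

Put $\omega=-\tau\delta'=\tau\operatorname{tr}(KQ^2)/n$, so that $\rho=\alpha\omega/(\delta(\alpha-\delta))$. The normalized score is

$$\frac{2\tau f}s\,\ell'=-\tau f'-\Big(1-\frac\delta\alpha\Big)f.$$

By (S8), up to $O_P(n^{-1/2})$ this equals

$$h\Big[\frac\omega{b^2}-\frac{\delta(\alpha-\delta)}{\alpha b}\Big]+\frac{1-h}\tau\Big[\frac{\delta(\alpha-\delta)(1-\delta)}\alpha-\omega(1+\alpha-2\delta)\Big].$$

In the notation of Eq. 4,

$$\frac{2\tau f}s\,\ell'=\frac{\delta(\alpha-\delta)}{\alpha\tau}\big[(1-h)A-hB\big]+O_P(n^{-1/2}).\tag{S9}$$

**Step 2: the limit.** Let $\bar\kappa=1/(\bar\mu\bar b)\in[c,C]$. The trace of (S6), with Lemmas 7 and 9, gives

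$$\mathbb Ed/n=n^{-1}\operatorname{tr}G(G+\bar\kappa I)^{-1}+o(1),\qquad\tau=\bar\kappa\,\bar b\,(s-\mathbb Ed)/n.$$

Every limit point of $\bar\kappa$ therefore solves Eq. 2 with both factors positive. This solution is unique, so $d/n\to\delta$ in probability. The first two derivatives of $d/n$ are bounded deterministically on $J$. Hence $d/n$ and its first derivative converge uniformly.

We keep the letters $A,B,\rho$ for the limits. Since $-\kappa\,\partial_\kappa\delta=w$, Eq. 2 gives

$$\eta:=\frac{\partial\log\tau}{\partial\log\kappa}=1+\frac w{\alpha-\delta}+\frac{\gamma w}b,\qquad\rho=\frac{\alpha w}{\eta\,\delta(\alpha-\delta)}.$$

Substituting in Eq. 4 and using $\operatorname{Var}x=\delta(1-\delta)-w$, we obtain

$$\eta\delta A=\operatorname{Var}x-(\alpha-\delta)w+\frac{\gamma\delta(1-\delta)w}b,\qquad\eta\delta B=\kappa\Big[(\alpha-\delta)q-\frac{\gamma\delta^2w}b\Big].\tag{S10}$$

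Consequently,

$$(1-h)A-hB=\frac{(1-h)w+h\kappa q}{\eta\,\delta\,\kappa\,b}\,(\Psi-\tau).$$

The limiting score is continuous and has the sign of $\Psi-\tau$.

**Step 3: an upper bound on $\Psi$.** We use three inequalities:

$$\kappa\delta\le1,\qquad w\ge\kappa\delta^2,\qquad\delta^2\le q\le(1+v)\delta^2.\tag{S11}$$

The first holds because $\kappa x\le g$ and $\mathbb Eg=1$. The second is Cauchy–Schwarz:

$$\delta^2\le\mathbb Eg\cdot\mathbb E\frac g{(g+\kappa)^2}=\frac w\kappa.$$

For the upper bound on $q$, let $\mathbb E_*$ denote expectation under the probability law $g\,\nu(dg)$, and put $\phi=1/(g+\kappa)$, so that $\mathbb E_*\phi=\delta$. The function $\phi$ decreases in $g$, while $x=g\phi$ increases. Two applications of Chebyshev's association inequality give

$$q=\mathbb E_*[x\phi]\le\delta\,\mathbb E_*[g\phi]\le\delta^2\,\mathbb E_*g=(1+v)\delta^2.$$

Put $v_x=\operatorname{Var}x/\delta^2\le v$. By (S11) and $b\le1$, the term of $\Psi$ containing $\operatorname{Var}x$ is at most

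$$\frac{(1-h)v_x}{(1-h)+h(1+v_x)}\le\frac{(1-h)v}{1+hv}.$$

Since $w\delta\le\delta^2\le q$, the other term is at most $\gamma\kappa\delta\le\gamma$. Thus, for every $\tau$,

$$1+\Psi\le\frac{1+v}{1+hv}+\gamma.\tag{S12}$$

If $\gamma=0$ and $\nu$ is supported on $\{0,1+v\}$, then $w=\kappa\delta^2$ and $v_x=v$, so equality holds.

**Step 4: small $\tau$.** As $\tau\downarrow0$, $\kappa$ decreases to some $\kappa_0\ge0$.

If $\kappa_0>0$, then $\Psi$ has a positive limit. This comes from its second term when $\gamma>0$, and from its first term when $\gamma=0$ and $v>0$.

If $\kappa_0=0$, then $\delta\to p:=\nu((0,\infty))\in(0,\alpha]$, $w\to0$, and $\operatorname{Var}x\to p(1-p)>0$. Hence

$$\frac\Psi\tau\ge\frac{(1-h)\operatorname{Var}x}{(\alpha-\delta)[(1-h)w+h\kappa q]}\to\infty.$$

So $\Psi>\tau$ for small $\tau$, while $\Psi<\tau$ for large $\tau$ by (S12). Therefore $\mathcal R$ is nonempty and compact.

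**Step 5: conclusions.** Uniform convergence of the score proves (a), and (S12) then proves (b). Part (c) follows from Theorem 1, because $(\alpha-\delta)/(1-\delta)$ is positive and continuous on $\mathcal R$.

For (d), Eq. 3 with $h=0$ reads

$$\alpha-\delta=\frac{\operatorname{Var}x}w+\frac{\gamma\delta(1-\delta)}b.$$

Dividing by $1-\delta$ shows that $\lambda_1\ge\lambda_2$ in the limit, and $\lambda_1\le1+\alpha$ is immediate.

Put $k=1+v+\gamma$. If $k\delta<1$, then (S11) gives $\operatorname{Var}x\le v\delta^2$ and $w\ge\delta(1-k\delta)$, and also $b\ge1-k\delta$. Hence $\alpha\le k\delta/(1-k\delta)$. In all cases, then, $k\delta\ge\alpha/(1+\alpha)$. Since $1/b\ge1+\gamma\delta$, Theorem 1 gives the lower bound in (d).

It remains to locate the maximum. Let $\tau_1=\max J$ and fix $\tau_2\ge2\tau_1$. With probability tending to one, $\ell'$ is positive at $\min J$ and negative on $[\tau_1,\tau_2]$, and

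$$\ell(\tau_1)-\ell(\tau_2)\ge\ell(\tau_1)-\ell(2\tau_1)\ge cs,$$

with $c$ independent of $\tau_2$. Write

$$2\ell=-s\log(\tau\,y^\top Py)-\log\det(I+K/\tau).$$

Since $\tau\,y^\top Py$ increases with $\tau$, we have $2\ell(\tau)\le2\ell(\tau_2)+\operatorname{tr}K/\tau_2$ for all $\tau\ge\tau_2$. Finally, $\operatorname{tr}K=O_P(s)$ and $\tau_2$ is arbitrary. So with probability tending to one, the maximum lies in the interior of $J$. ∎

### 4 Remaining proofs

*Proof of Theorem 3(a).* Given the sketches, the coordinates of $\xi=Py$ and of $\xi'$ are centered Gaussians with variance $\lesssim1$. Applying (S2) to each $\xi_j^2$ gives $\sup_J\sum_j\xi_j^4=O_P(n)$. By Theorem 1, (S7), and (S8), $\|\xi\|^2\ge cn$ at $\hat\tau$ with probability tending to one.

Condition on everything except $z$. Lyapunov's theorem gives $z^\top\xi/\|\xi\|\Rightarrow\mathcal N(0,1)$. Also, $z^\top Pz=\operatorname{tr}P+O_P(\sqrt n)$. Thus $\chi^2(z)/\lambda_{\rm out}\Rightarrow\chi_1^2$. Theorems 1 and 2(c) complete the proof. ∎

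*Proof of Theorem 3(b).* By (S10) and $q(1-\delta)-\delta w=\operatorname{Var}x$, the limits satisfy

$$\eta\delta\,(\kappa qA+wB)=\kappa\operatorname{Var}x\,\Big(q+\frac{\gamma\delta w}b\Big).$$

The right side is positive when $v>0$. On $\mathcal R$, we have $A=h(A+B)$ and $B=(1-h)(A+B)$, so $A+B>0$ there. By compactness and Theorem 2(a), the finite-sample value of $A+B$ at $\hat\tau$ is at least $c$ with probability tending to one. Then (S9) and (S7) give

$$\frac A{A+B}-h=\frac{(1-h)A-hB}{A+B}=O_P(n^{-1/2}).\qquad∎$$

*Proof of Theorem 3(c).* Adding $\zeta z/\sqrt n$ to $y$ changes $y^\top Py$ and its derivative by $O_P(\sqrt n)$, uniformly on $J$. So (S8) and (S9) still hold, and $\hat\tau$ converges to the unique root $\tau_*$.

Let $\varphi(\tau)=z^\top Py/\sqrt n$. Since $\mathbb E\int_J\varphi'^2=O(1)$, Cauchy–Schwarz gives $\varphi(\hat\tau)-\varphi(\tau_*)=o_P(1)$.

Let $p_*$ be the limit of $\operatorname{tr}P/n$ at $\tau_*$. Then $z^\top Pz/n\to p_*$ and $\hat\sigma^2\to p_*/\alpha$, both at $\tau_*$ and at $\hat\tau$. The normalized score at $\tau_*$ is $o_P(1)$, so the proof of Theorem 1 gives $\|Py\|^2/n\to\lambda_*p_*^2/\alpha$ there. As in (a), the signed square root of $\chi^2(z)/\lambda_1$ satisfies

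$$\frac{\varphi(\tau_*)+\zeta p_*}{\sqrt{\lambda_*p_*^2/\alpha}}+o_P(1)\ \Rightarrow\ \mathcal N\big(\zeta\sqrt{\alpha/\lambda_*},\,1\big).\qquad∎$$

*Proof of Proposition 4.* For a matrix $Y$, write $Y^\circ=V^{-1/2}YV^{-1/2}$. Put $W=SS^\top$ and $\Delta=\Sigma^\circ-I$.

Stationarity says that $\operatorname{tr}(\Delta K^\circ)=\operatorname{tr}(\Delta I^\circ)=0$. Since $V=a_1K+a_2I$, this implies $\operatorname{tr}\Delta=0$. Now $\Sigma=hK+(1-h)W$, so

$$\|\Delta\|_F^2=\operatorname{tr}(\Delta\Sigma^\circ)=(1-h)\operatorname{tr}(\Delta W^\circ).$$

The ratio in the proposition equals $\operatorname{tr}(W^\circ(I+\Delta))/\operatorname{tr}W^\circ$, which gives the formula. If $\Delta=0$, then $(1-h)W=V-hK$. ∎

*Covariates.* Assume Condition 2. Let $X$ be an $s\times k$ matrix of rank $k=o(n)$ that depends only on $(Z,S,T)$. The REML score and variance estimate replace $s$ by $s-k$ and $Q$ by

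$$Q_X=Q-QX(X^\top QX)^{-1}X^\top Q.$$

Here $Q-Q_X=Q^{1/2}EQ^{1/2}$ for an orthogonal projection $E$ of rank $k$. By Lemma 6, the quantity $R=y^\top S^\top(Q-Q_X)Sy\ge0$ has conditional mean $\lesssim k$. It is $O_P(n)$-Lipschitz in $\tau$, because $Q_X'=-Q_X^2$ and $0\preceq Q_X\preceq Q$. Hence $\sup_JR=o_P(n)$.

Also, $\|(Q-Q_X)Sy\|^2\le R/\tau$ and $\operatorname{tr}(Q-Q_X)\le k/\tau$. The variance estimate and the normalized score therefore change by $o_P(1)$, uniformly on $J$. Under Condition 2, the conclusions of Theorem 1, Theorem 2(a–d), and Theorem 3(a, b) thus hold at REML stationary points in $J$, with $o_P(1)$ in place of $O_P(n^{-1/2})$.
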